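\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\mainmatter

\title{Adaptive Stochastic Primal-Dual Coordinate Descent: A Short Proof of the Convergence Bound, and Where the Bound Fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof and a Counterexample for AdaSPDC}
\institute{}
\maketitle

\begin{abstract}
We revisit the linear convergence theorem of Zhu and Storkey for AdaSPDC, a stochastic method for \emph{separable} saddle point problems. The theorem is \emph{false} as published, so it cannot be proved at full strength: on a ridge regression problem with two samples, the mean squared error grows exponentially. We determine exactly the data matrices and samplings for which it is true, namely those for which the primal stepsize is not random. For all of them we give a short, elementary proof with the published constants. The same proof covers arbitrary data once the primal stepsize and the extrapolation parameter are held fixed. It needs no virtual update of unsampled blocks, no matrix lemma and no function values. After a reweighting of the sampling, it also gives a rate governed by the average of the largest sampled block norm.
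\end{abstract}

\section{Introduction}
A separable convex-concave saddle point (Sep-CCSP) problem has the form
\begin{equation}
\min_{x\in\Rbb^d}\max_{y\in\Rbb^q}\Big\{g(x)+\frac1n\sum_{i=1}^n\big(\ip{x}{A_iy_i}-\phi_i^*(y_i)\big)\Big\},\label{eq:problem}
\end{equation}
with dual blocks $y_i\in\Rbb^{q_i}$ and nonzero matrices $A_i\in\Rbb^{d\times q_i}$. Throughout, $g$ and the $\phi_i^*$ are proper and closed, $g$ is $\lambda$-strongly convex, and each $\phi_i^*$ is $\gamma$-strongly convex, where $\lambda,\gamma>0$. No smoothness is assumed. We write $(x^\star,y^\star)$ for the saddle point, $R_i=\|A_i\|$ for the spectral norms, and $R=\max_iR_i$. The standard example is regularized empirical risk minimization, in which each $A_i$ is a feature vector.

Zhang and Xiao \cite{zx} introduced the stochastic primal-dual coordinate method (SPDC) for that example, as a randomized form of the method of Chambolle and Pock \cite{cp}. Its stepsizes depend on $R$. Zhu and Storkey \cite{zs} proposed AdaSPDC, which uses the norms of the currently sampled blocks instead, and their Theorem~1 asserts a correspondingly better rate. Later analyses allow block-dependent dual stepsizes and non-uniform sampling \cite{st,cers,afc}, and even random stepsizes determined by the past \cite{cdest}. In those analyses the primal stepsize does not depend on the current sample.

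Our aim is a simpler proof of the theorem of Zhu and Storkey. Since the theorem is false, we prove a corrected version (Theorem~\ref{th:main}). It contains the published statement for every choice of data matrix and sampling for which that statement is true (Theorem~\ref{th:exact}). No change of constants would rescue the general statement, because the algorithm can diverge in mean square (Theorem~\ref{th:ridge}). We know of no earlier counterexample.

Section~\ref{sec:pd} recalls the method and the published claim. Section~\ref{sec:main} states the positive results and compares our proof with earlier ones. Section~\ref{sec:neg} gives the counterexamples, and Section~\ref{sec:con} concludes. Complete proofs are in the Appendix.

\section{Primal-dual Framework and the Published Bound}
\label{sec:pd}
Let $S_0,S_1,\dots$ be i.i.d.\ subsets of $\{1,\dots,n\}$ of size $m$, each containing any given index with probability $m/n$. Start from $x^0$, $y^0$ and $\bar x^0=x^0$, and write $r^t=\frac1n\sum_iA_iy_i^t$. Iteration $t$ leaves the blocks outside $S_t$ unchanged and sets
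\begin{align}
y_i^{t+1}&=\argmin_{y_i}\ \phi_i^*(y_i)-\ip{\bar x^t}{A_iy_i}+\frac{\|y_i-y_i^t\|^2}{2\sigma_i}\qquad(i\in S_t),\label{eq:dual}\\
x^{t+1}&=\argmin_x\ g(x)+\Big\langle x,\,r^t+\sum_{i\in S_t}\frac{A_i(y_i^{t+1}-y_i^t)}{m}\Big\rangle+\frac{\|x-x^t\|^2}{2\tau^t},\label{eq:primal}\\
\bar x^{t+1}&=x^{t+1}+\theta^t(x^{t+1}-x^t).\label{eq:extra}
\end{align}
(The main text of \cite{zs} misprints $\phi_i^*$ as $\phi_i$ in the dual update; we follow its appendix.) With $c=\sqrt{n/(m\lambda\gamma)}$, define
\begin{equation}
\sigma_i=\frac1{2R_i}\sqrt{\frac{n\lambda}{m\gamma}},\qquad
\tau(\rho)=\frac1{2\rho}\sqrt{\frac{m\gamma}{n\lambda}},\qquad
\theta(\rho)=1-\frac1{n/m+c\rho}.\label{eq:param}
\end{equation}
AdaSPDC takes $\tau^t=\tau(R^t_{\max})$ and $\theta^t=\theta(R^t_{\max})$, where $R^t_{\max}=\max_{i\in S_t}R_i$. Theorem~1 of \cite{zs} claims that
\begin{multline}
\Big(\frac1{2\tau^T}+\lambda\Big)\E\|x^T-x^\star\|^2+\E\|y^T-y^\star\|_\nu^2\\
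\le\Big(\prod_{t=1}^T\theta^t\Big)\Big[\Big(\frac1{2\tau^T}+\lambda\Big)\|x^0-x^\star\|^2+\|y^0-y^\star\|_{\nu'}^2\Big],\label{eq:claim}
\end{multline}
where $\|y\|_\nu^2=\sum_i\nu_i\|y_i\|^2$ and
\begin{equation}
\nu_i=\frac{1/(4\sigma_i)+\gamma}{m},\qquad \nu_i'=\frac{1/(2\sigma_i)+\gamma}{m}.\label{eq:nu}
\end{equation}
The parameters $\tau^T$ and $\theta^t$ stand outside the expectations in (\ref{eq:claim}). They are nevertheless random, unless
\begin{equation}
R^t_{\max}=R\quad\text{with probability one.}\label{eq:cond}
\end{equation}
Condition (\ref{eq:cond}) holds for normalized data, for $m=n$, and more generally when fewer than $m$ blocks have norm below $R$.

\section{Stochastic Primal-Dual Coordinate Descent with Adaptive Dual Stepsizes}
\label{sec:main}
We keep the updates (\ref{eq:dual})--(\ref{eq:extra}) and the adaptive dual stepsizes $\sigma_i$, and we fix
\begin{equation}
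\tau^t=\tau(R),\qquad\theta^t=\theta(R).\label{eq:fixed}
\end{equation}
Under (\ref{eq:cond}), this is AdaSPDC without any modification. The combination of block-dependent $\sigma_i$ with fixed $\tau$ and $\theta$ is already used by Shibagaki and Takeuchi \cite{st}.

\emph{Remark.} The dual update of block $i$ involves only $A_i$, so a small $R_i$ justifies a long dual step. The primal update involves every block through $r^t$. A long primal step is therefore unsafe even when the sampled blocks are small.

\subsection{Convergence Analysis}
\begin{theorem}\label{th:main}
With the parameters (\ref{eq:fixed}), the bound (\ref{eq:claim}) holds for every problem (\ref{eq:problem}), every batch size $m$, every initial point and every $T\ge0$. In particular, it holds for AdaSPDC itself under condition (\ref{eq:cond}).
\end{theorem}

The dependence on the largest norm is real for these parameters. Suppose that $g=\frac\lambda2\|\cdot\|^2$, $\phi_i^*=\frac\gamma2\|\cdot\|^2$, $y^0=0$ and $A_i^\top x^0=0$ for all $i$. Then $x^T=(1+\lambda\tau(R))^{-T}x^0$, so $\|x^T\|^2\ge e^{-T/(cR)}\|x^0\|^2$.

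Zhu and Storkey sought a rate governed by the typical value of $R^t_{\max}$. Such a rate can be obtained by moving the adaptivity into the sampling. Let $P$ be the law of $S_t$ from Section~\ref{sec:pd}, let $R_S=\max_{i\in S}R_i$, and define
\begin{equation}
\bar R=\sum_SP(S)R_S,\qquad P'(S)=P(S)\,\frac{n/m+cR_S}{n/m+c\bar R},\qquad m_i=n\sum_{S\ni i}P'(S).\label{eq:tilt}
\end{equation}

\begin{theorem}\label{th:tilt}
Draw the sets $S_t$ independently from $P'$, and replace the denominator $m$ by $m_i$ in (\ref{eq:primal}) and (\ref{eq:nu}). Keep the stepsizes $\sigma_i$, and take $\tau^t=\min_i(m_i/m)\tau(R_i)$ and $\theta^t=\theta(\bar R)$. Then (\ref{eq:claim}) holds for every problem (\ref{eq:problem}), every initial point and every $T\ge0$.
\end{theorem}

Under (\ref{eq:cond}) this is Theorem~\ref{th:main} again. Otherwise $\bar R<R$, and the rate is strictly better. Importance sampling for SPDC goes back to \cite{zx}, and for $m=1$ the law $P'$ is the one in \cite[Remark~8]{st}.

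\subsection{More Comparison with Earlier Proofs}
The potential function in our proof comes from the analysis of Zhang and Xiao \cite{zx}, and is also used in \cite{zs,st}. Our only lemma is the standard inequality for a proximal step. For $m=1$ and scalar blocks, the stepsizes and the iteration complexity of Theorem~\ref{th:main} appear in \cite[Theorem~5]{st}. Our contribution on the positive side is a shorter derivation, which differs from the earlier ones in three ways.
\begin{itemize}
\item \emph{No virtual iterate.} The proofs in \cite{zx,zs,cers,afc} first update all $n$ blocks hypothetically. They then convert each term back to the true iterate through conditional expectation identities. We use only the updates that were performed. Sampling enters once, through the mean of a sample average of numbers fixed before the draw.
\item \emph{No coupling lemma.} The mixed terms are controlled in \cite{zs} by a lemma on block matrices, and in \cite{cers} by a lemma based on expected separable overapproximation. We express all of them through one function $Q$ of two vectors in $\Rbb^d$. One identity and a completed square then suffice.
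\item \emph{No function values.} The gap and Bregman terms carried in \cite[Theorem~1]{zx} and \cite{cers,afc} do not appear. They yield additional conclusions there, but (\ref{eq:claim}) does not need them.
\end{itemize}

\section{Negative Results}
\label{sec:neg}
This section concerns the unmodified AdaSPDC. The proof in \cite{zs} treats $\tau^t$ and $\theta^t$ as constants when averaging over $S_t$. It also writes two consecutive potentials with the same $\tau^t$, so the resulting inequalities do not chain. The next two theorems show that these steps cannot be repaired.

\subsection{Ridge Regression}
\begin{theorem}\label{th:ridge}
Let $n=d=2$, $m=1$, $A_1=(40,0)^\top$ and $A_2=(0,1)^\top$. Let $g(x)=\frac14\|x\|^2$ and $\phi_i^*(y_i)=\frac12y_i^2$, so that $\lambda=\frac12$, $\gamma=1$ and the saddle point is the origin. Started from $x^0=0$ and $y^0=(1,0)$, AdaSPDC satisfies
\[
\E\|x^T-x^\star\|^2\ge2^T\qquad\text{for every even }T\ge2.
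\]
\end{theorem}

The right side of (\ref{eq:claim}) is bounded uniformly in $T$ and in the draws, and the weight $1/(2\tau^T)+\lambda$ on its left is at least $\lambda$. The claim therefore fails whether the random parameters are read inside or outside the expectations. Since $\phi_i=\phi_i^*$ here, the misprint noted in Section~\ref{sec:pd} plays no role.

\subsection{Arbitrary Unnormalized Data}
The published bound fails even when the block norms are very close together.

\begin{theorem}\label{th:exact}
Fix any matrices $A_i$ and any sampling as in Section~\ref{sec:pd} that violate (\ref{eq:cond}). There are $\lambda$, $\gamma$, $g$, $\phi_i^*$ and an initial point for which AdaSPDC violates (\ref{eq:claim}) at $T=1$, for every possible value of $(\tau^1,\theta^1)$.
\end{theorem}

Together with Theorem~\ref{th:main}, this shows that for given matrices and sampling, \emph{the published theorem is true if and only if (\ref{eq:cond}) holds}. The cause is a bias that arises when a stepsize is correlated with the current sample. A related effect underlies the counterexamples to Adam in \cite{rkk}.

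\section{Conclusion \& Future Work}
\label{sec:con}
The convergence bound of Zhu and Storkey has a short proof when the primal stepsize is deterministic, and it is false otherwise. The adaptive dual stepsizes are sound for all data, and reweighted sampling replaces the largest block norm in the rate by an average.

Our counterexamples do not contradict the experiments in \cite{zs}. It would be useful to find conditions on the spread of the $R_i$ under which the unmodified method converges with a bound weaker than (\ref{eq:claim}).

\section*{Appendix: Proofs}

We begin with the standard inequality for a proximal step.

\begin{lemma}\label{lem:prox}
Let $f$ be proper, closed, $\mu$-strongly convex and minimized at $0$, and let $s>0$. If $z^+$ minimizes $f+\ip{w}{\cdot}+\frac1{2s}\|\cdot-z\|^2$, then
\[
\Big(\frac1{2s}+\mu\Big)\|z^+\|^2+\frac{\|z^+-z\|^2}{2s}+\ip{w}{z^+}\le\frac{\|z\|^2}{2s}.
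\]
\end{lemma}

\begin{proof}
We have $(z-z^+)/s-w\in\partial f(z^+)$ and $0\in\partial f(0)$. Strong convexity therefore gives $\ip{(z-z^+)/s-w}{z^+}\ge\mu\|z^+\|^2$. Now use $2\ip{z-z^+}{z^+}=\|z\|^2-\|z^+\|^2-\|z^+-z\|^2$. \qed
\end{proof}

\subsection*{Proof of Theorem~\ref{th:main}}
We may assume that the saddle point is the origin and that $g$ and all $\phi_i^*$ are minimized at $0$. Indeed, the errors $x^t-x^\star$ and $y^t-y^\star$ follow the same updates for the functions $g(x^\star+\cdot)+\ip{\cdot}{\frac1n\sum_iA_iy_i^\star}$ and $\phi_i^*(y_i^\star+\cdot)-\ip{A_i^\top x^\star}{\cdot}$. These are minimized at $0$ by the definition of a saddle point.

Write $\tau=\tau(R)$, $\theta=\theta(R)$ and $\alpha=\frac1{2\tau}+\lambda$. By (\ref{eq:param}), both $\alpha/\lambda=1+cR$ and $n\nu_i'/\gamma=n/m+cR_i$ are at most $1/(1-\theta)$, and $4\tau\sigma_i=1/(RR_i)$. Hence
\begin{equation}
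\frac1{2\tau}\le\theta\alpha,\qquad \nu_i'-\frac\gamma n\le\theta\nu_i',\qquad \tau R_i^2\le\frac1{4\sigma_i}.\label{eq:facts}
\end{equation}
Fix an iteration $t$, drop its index, and mark the next iterate by $+$. Let $\E_t$ average over $S=S_t$ given the past. Put $\delta=x^t-x^{t-1}$, with $x^{-1}=x^0$, and
\[
h=\sum_{i\in S}\frac{A_i(y_i^+-y_i)}m,\qquad H=\sum_{i\in S}\frac{\|y_i^+-y_i\|^2}{4m\sigma_i}.
\]
Both $h$ and $r$ are averages, and $r+h-r^+=(1-\frac mn)h$. So (\ref{eq:facts}) and the convexity of $\|\cdot\|^2$ give
\begin{equation}
\tau\|h\|^2\le H,\qquad\tau\|r+h-r^+\|^2\le H,\qquad\tau\|r\|^2\le\sum_{i=1}^n\frac{\|y_i\|^2}{4n\sigma_i}.\label{eq:avg}
\end{equation}

\emph{The two updates.} Apply Lemma~\ref{lem:prox} to each sampled block, divide by $m$ and sum. Since the other blocks do not move,
\[
\|y^+\|_{\nu'}^2+2H-\ip{\bar x}{h}\le\|y\|_{\nu'}^2+\sum_{i\in S}\frac{\ip{\bar x}{A_iy_i}-\gamma\|y_i\|^2}{m}.
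\]
The summands on the right are fixed before $S$ is drawn, so the sum has mean $\ip{\bar x}{r}-\frac\gamma n\|y\|^2$. With (\ref{eq:facts}), this gives the first inequality below. The second is Lemma~\ref{lem:prox} for the primal update, again with (\ref{eq:facts}):
\begin{align}
\E_t\big[\|y^+\|_{\nu'}^2+2H-\ip{\bar x}{r+h}\big]&\le\theta\|y\|_{\nu'}^2,\label{eq:D}\\
\alpha\|x^+\|^2+\frac{\|\delta^+\|^2}{2\tau}+\ip{x^+}{r+h}&\le\theta\alpha\|x\|^2.\label{eq:P}
\end{align}

\emph{Their sum.} Let $Q(u,v)=\frac{\|u\|^2}{4\tau}+\ip uv$. Completing the square shows that $Q(u,v)\ge-\tau\|v\|^2$. Since $x^+-\bar x=\delta^+-\theta\delta$, we have the identity
\begin{multline*}
\frac{\|\delta^+\|^2}{2\tau}+\ip{x^+-\bar x}{r+h}\\
=Q(\delta^+,r^+)-\theta Q(\delta,r)+Q(\delta^+,r+h-r^+)+\theta Q(\delta,-h).
\end{multline*}
By (\ref{eq:avg}), each of the last two terms is at least $-H$. Adding the mean of (\ref{eq:P}) to (\ref{eq:D}) therefore yields
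\[
\E_tV^+\le\theta V,\qquad\text{where}\quad V=\alpha\|x\|^2+\|y\|_{\nu'}^2+Q(\delta,r).
\]
At $t=0$ we have $\delta=0$, so $V$ equals the bracket in (\ref{eq:claim}). At $t=T$ we have $Q(\delta,r)\ge-\tau\|r\|^2\ge\|y\|_\nu^2-\|y\|_{\nu'}^2$, by (\ref{eq:avg}) and $m\le n$. So $\E V$ is then at least the left side of (\ref{eq:claim}), and iterating the contraction $T$ times proves the bound. \qed

\subsection*{Proof of Theorem~\ref{th:tilt}}
Let $\tau$ and $\theta$ be the new parameters, and let $\alpha=\frac1{2\tau}+\lambda$. Repeat the preceding proof with the denominator $m_i$ in place of $m$ in every sum over $S$. Block $i$ is now sampled with probability $m_i/n$. Hence $m_i\le n$, and the mean computed before (\ref{eq:D}) is unchanged. It remains to check the first two inequalities of (\ref{eq:facts}), and (\ref{eq:avg}).

Since $R_S\ge R_i$ for $i\in S$, definition (\ref{eq:tilt}) gives $m_i\ge(1-\theta)(n+mcR_i)$. Therefore
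\[
\frac\alpha\lambda=\max_i\frac{m_i+mcR_i}{m_i}\le\frac1{1-\theta},\qquad
\frac{n\nu_i'}\gamma=\frac{n+mcR_i}{m_i}\le\frac1{1-\theta},
\]
which are those two inequalities. Next, $\tau R_i^2\le m_i/(4m\sigma_i)$ by the choice of $\tau$. For $|S|=m$ and any vectors $z_i$, the Cauchy--Schwarz inequality then gives
\[
\tau\Big\|\sum_{i\in S}\frac{A_iz_i}{m_i}\Big\|^2\le\sum_{i\in S}\frac{\|z_i\|^2}{4m_i\sigma_i}.
\]
The choices $z_i=y_i^+-y_i$ and $z_i=(1-m_i/n)(y_i^+-y_i)$ give the first two parts of (\ref{eq:avg}). For the third, take $z_i=y_i$, average over $S\sim P'$, and apply Jensen's inequality. \qed

\subsection*{Proof of Theorem~\ref{th:ridge}}
Here $\sigma_1=\tau(40)=\frac1{80}$, $\sigma_2=\tau(1)=\frac12$ and $\theta(1)=\frac34$. The second coordinates of all iterates remain zero. Let $x$ and $y$ denote the first coordinates. An iteration that samples block 2 leaves $y$ unchanged and produces
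\[
x'=\tfrac45x-8y,\qquad\bar x'=\tfrac74x'-\tfrac34x=\tfrac{13}{20}x-14y.
\]
If the next iteration samples block 1, it produces
\begin{align*}
y''&=\tfrac{40}{81}(2y+\bar x')=\tfrac{26}{81}x-\tfrac{480}{81}y,\\
x''&=\tfrac{40}{161}(4x'+y-2y'')=\tfrac{1184}{1863}x-\tfrac{20680}{4347}y.
\end{align*}
The last two fractions lie in $(0,0.7)$ and $(4.7,4.8)$ respectively, and $\frac{480-26}{81}>5.5$. Thus
\[
|x|\le|y|\quad\Longrightarrow\quad4|y|\le|x''|\le5.5|y|\le|y''|.
\]
Start from $(x,y)=(0,1)$. By induction, $|x|\ge4^k$ after the $2k$ draws $2,1,\dots,2,1$, for every $k\ge1$. These draws have probability $4^{-k}$, so $\E\|x^{2k}\|^2\ge4^{-k}16^k=2^{2k}$. \qed

\subsection*{Proof of Theorem~\ref{th:exact}}
Number the blocks so that $R_1=R$, and let $\rho=\min_iR_i$. Choose unit vectors $u,v$ with $A_1v=Ru$ and $A_1^\top u=Rv$. Set $\gamma=n\lambda/m$, so that $\sigma_i=1/(2R_i)$ and $\tau^t=1/(2R^t_{\max})$ do not depend on $\lambda$. Take
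\[
g(x)=\frac\lambda2\|x\|^2,\qquad\phi_i^*(y_i)=\frac\gamma2\|y_i\|^2+R\|y_i\|.
\]
The saddle point is the origin. For $0<\epsilon\le1$, start from $x^0=u$, $y_1^0=-\epsilon v$ and $y_i^0=0$ for $i>1$.

Since $\|A_i^\top u+y_i^0/\sigma_i\|\le R$ for every $i$, the first dual update sets each sampled block to zero. The primal update then gives
\[
x^1=\frac{1+\epsilon Z}{1+\lambda\tau^0}\,u,\qquad Z=R\tau^0\Big(\frac1n-\frac{\mathbf 1\{1\in S_0\}}m\Big).
\]
We always have $R\tau^0\ge\frac12$, with equality when $1\in S_0$. Because (\ref{eq:cond}) fails, the inequality is strict with positive probability. Hence $\beta=\E Z=\frac1n\big(\E[R\tau^0]-\frac12\big)$ is positive, and it depends on neither $\epsilon$ nor $\lambda$. As $\tau^0\le1/(2\rho)$,
\[
\E\|x^1\|^2\ge\frac{1+2\beta\epsilon}{(1+\lambda/(2\rho))^2}.
\]
On the other hand, $\theta^1\le1$ and $1/(2\tau^1)\ge\rho$ for every draw. So (\ref{eq:claim}) at $T=1$ would imply
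\[
\E\|x^1\|^2\le1+\frac{R+\gamma}{m\rho}\,\epsilon^2.
\]
Fix $\epsilon\in(0,1]$ with $\epsilon<2\beta m\rho/R$. The last two displays are incompatible once $\lambda$, and with it $\gamma$, is small enough. \qed

\end{document}
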